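\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\GFT}{\text{GFT}}
\newcommand{\FB}{\text{GFT}_{\text{FB}}}
\newcommand{\RO}{\text{GFT}_{\text{RO}}}
\newcommand{\SO}{\text{GFT}_{\text{SO}}}
\newcommand{\BO}{\text{GFT}_{\text{BO}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries No Prior-Free Monotone Sealed-Bid Mechanism Can Replace the Random Offerer in Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Myerson--Satterthwaite theorem, a budget-balanced mechanism for bilateral trade must in general give up part of the first-best gains from trade (GFT). The Random Offerer (RO) mechanism loses only a constant factor, although its rules never mention the traders' distributions. RO is a public coin flip between two sealed-bid mechanisms, one that trades at the ask and one that trades at the bid. Could a single, better designed sealed-bid mechanism also guarantee a constant?

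We show that no monotone one can. Consider any prior-free mechanism in which each trader either opts out or submits one real number, and in which the only payment is a price, within the range of possible values, that the buyer pays the seller upon trade. Assume that the price weakly increases in both numbers, and that the probability of trade weakly increases in the bid and weakly decreases in the ask. Then there are independent distributions on which \emph{every} Bayes--Nash equilibrium obtains an arbitrarily small fraction of the first-best GFT. The mechanism may be nonlinear, discontinuous and randomized. For regular distributions we prove the opposite: the split-the-difference double auction always has a pure equilibrium with a constant fraction of the first-best GFT.
\end{abstract}

\section{Introduction}

Bilateral trade is the simplest market in which private information limits efficiency. A seller has cost $s\sim F_s$ for an item, a buyer has an independent value $b\sim F_b$, and a trade creates the gain $b-s$. \citet{MS83} showed that incentive compatibility, individual rationality and budget balance generally rule out the first-best gains from trade (GFT). Their optimal mechanism is tailored to $F_s$ and $F_b$. The rules of real trading institutions are not, and \citet{Wilson87} urged the study of such rules.

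The Random Offerer (RO) mechanism is one. A fair coin selects a trader, who makes a take-it-or-leave-it offer. Its worst-case ratio $\FB/\RO$ is a constant. \citet{CGLM26} used AI-guided search to show that this constant is at least $2.0749$, and later work places it between $2.2886$ \citep{SC26} and $e$ \citep{BWZ26}.

The classical institution, however, is the sealed bid. The seller writes an ask $x$, the buyer writes a bid $y$, and a fixed rule determines whether they trade and at what price. Both halves of RO have this form, with prices $x$ and $y$. So does RO with its coin flipped \emph{after} the numbers are written. That is the split-the-difference double auction of \citet{CS83}, which has an equilibrium attaining the second best for uniform distributions. A designer could also use a geometric mean, round the price, let the split oscillate with the spread, or trade with a probability that depends on the messages. Such games usually have many equilibria, so we judge a mechanism $\M$ generously, by its best one:
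\begin{equation}\label{eq:rho}
\rho(\M)=\sup_{F_s,F_b}\ \frac{\FB}{\sup\{\text{GFT of an equilibrium of }\M\}}.
\end{equation}
Is $\rho(\M)$ finite for some sealed-bid mechanism?

In this work we answer the question for all \emph{monotone} sealed-bid mechanisms (Definition~\ref{def:mech}). In these, each trader opts out or sends one number, and the buyer pays the seller only upon trade. A more demanding message weakly improves the sender's price and weakly lowers the chance of trade. Types and prices lie in $[0,1]$. Our main result (Theorem~\ref{thm:main}) is that
\[
\rho(\M)=\infty\qquad\text{for every monotone sealed-bid mechanism }\M .
\]
More precisely, for every $n$ and $\eta>0$ there is an instance in which one trader has at most $n+1$ types and no equilibrium, pure or mixed, obtains more than $(1/n+\eta)\FB$. A well-chosen posted price already obtains $\FB/(n+1)$ on such an instance.

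Thus a public coin flip between two monotone sealed-bid mechanisms has ratio at most $e$, while no single one has a finite ratio, however much hidden randomness it uses. The hard instance must depend on the mechanism, since on every instance one half of RO does well. Our proof reads the instance off the mechanism's price function.

We complement this with a positive result (Theorem~\ref{thm:regular}). If both distributions are regular, the split-the-difference double auction has a pure equilibrium with at least $\FB/550$. A constant guarantee holds more generally for double auctions whose price is monotone with both slopes bounded away from $1$. We have not optimized these constants.

\section{Related Work}

\paragraph{Efficiency in Bilateral Trade.}
A mechanism that knows the distributions can always obtain half of the first-best GFT, and this is tight \citep{LQRW26}. At the other extreme, dominant-strategy mechanisms with strong budget balance and ex post individual rationality are essentially posted prices \citep{HR87}, which guarantee no constant fraction \citep{BD21,CGKLT17}. Our lower bound concerns the ground in between. The traders know the distributions and may play any Bayes--Nash equilibrium, but the rules are fixed.

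\paragraph{Performance of the Random Offerer Mechanism.}
RO is due to \citet{BCWZ17}. Its ratio to the first best has been approached from both sides.
\begin{itemize}
\item \citet{DMSW22} proved the first constant upper bound, $8.23$. It was lowered to $3.15$ by \citet{Fei22}, to $\pi$ by \citet{Jo26}, and to $e$ by \citet{BWZ26}.
\item \citet{CGMZ21} and \citet{BDK21} showed that the ratio exceeds $2$. Stronger examples were given by \citet{CGLM26}, \citet{Jo26} and \citet{SC26}.
\end{itemize}
We borrow the discrete equal-revenue buyer from \citet{BDK21} and \citet{CGLM26}. Hard instances built from nested scales also appear in \citet{SC26}, where they improve the constant for RO.

\paragraph{Sealed-Bid Bargaining.}
The $k$-double auction of \citet{CS83} trades at price $(1-k)x+ky$ whenever $y\ge x$. The closest earlier negative result that we know is by \citet{SW89}, who show that the equilibria they construct are ex ante inefficient for generic beliefs. It concerns linear price rules and exact efficiency, whereas ours concerns all monotone rules and any constant factor. \citet{LLR89} introduced the step-function equilibria that we use in Theorem~\ref{thm:regular}. Pre-play communication enlarges the set of equilibrium outcomes \citep{MP89}, and it is not part of our model.

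\section{Problem Formulation}

\subsection{Bilateral Trade Setting}
An \emph{instance} is a pair of independent distributions $F_s,F_b$ on $[0,1]$. Both traders know the instance and are risk neutral. A trade at price $p$ gives utility $p-s$ to the seller and $b-p$ to the buyer. We write $\E[Z;A]$ for the expectation of $Z$ times the indicator of the event $A$.

\subsection{Efficiency Benchmarks}
The first-best GFT is $\FB=\E[(b-s)^+]$. Let $\SO$ and $\BO$ be the GFT when the seller, respectively the buyer, makes an optimal take-it-or-leave-it offer. \citet[Corollary~1.2]{BWZ26} prove that on every instance
\begin{equation}\label{eq:ro}
\RO=\tfrac12\SO+\tfrac12\BO\ \ge\ \FB/e .
\end{equation}
We use \eqref{eq:ro} only for comparison. The proofs of our theorems do not depend on it.

\subsection{Monotone Sealed-Bid Mechanisms}

\begin{definition}\label{def:mech}
In a \emph{sealed-bid mechanism}, the seller chooses an ask $x$ and the buyer simultaneously chooses a bid $y$, each from a fixed Borel set of real numbers. Either may instead opt out, written $x=+\infty$ or $y=-\infty$. Trade occurs with probability $q(x,y)$, which is $0$ if someone opts out. Upon trade the buyer pays the seller $\pi(x,y)\in[0,1]$. There are no other payments. The functions $q$ and $\pi$ are Borel and do not depend on the instance. The mechanism is \emph{monotone} if
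\begin{enumerate}
\item $q$ is nonincreasing in $x$ and nondecreasing in $y$, and
\item $\pi(x,y)\le\pi(x',y')$ whenever $x\le x'$, $y\le y'$, and $q$ is positive at both pairs.
\end{enumerate}
\end{definition}

Random prices are covered by letting $\pi$ be the expected price given trade. Messages need not be prices themselves. A \emph{double auction} is the special case in which messages lie in $[0,1]$, trade occurs exactly when $y\ge x$, and $x\le\pi(x,y)\le y$.

The class of monotone mechanisms is closed under \emph{reflection}, which replaces $(s,b)$ by $(1-b,1-s)$, $(x,y)$ by $(-y,-x)$, and $\pi$ by $1-\pi$. Reflection exchanges the traders and preserves utilities and GFT.

\subsection{Approximation Ratio and Objective}
An \emph{equilibrium} is a Bayes--Nash equilibrium in Borel mixed strategies: each type randomizes over messages that maximize its expected utility. With $X$ and $Y$ the resulting random ask and bid, $\GFT=\E[q(X,Y)(b-s)]$. Every type has nonnegative expected utility, because it can opt out. The two traders' expected utilities sum to $\GFT\le\FB$, so a type of probability $f$ has utility at most $\FB/f$. Our objective is the ratio \eqref{eq:rho}, taken over instances with $\FB>0$.

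\section{Methodology: Reading a Hard Instance off the Mechanism}\label{sec:method}

Fix a monotone sealed-bid mechanism, an integer $n\ge1$, and $\eta\in(0,1]$. We build $n$ submarkets with equal first-best GFT, at most one of which can be active in equilibrium.

Each submarket has one seller type and a block of equal-revenue buyers just above her cost. To serve them she must ask low, and they pay her little. Now suppose that a higher submarket is active too. We place the submarkets so that raising her ask by $r$ earns her order $r$ more from each of its bids. To deter this deviation, a comparable mass of bids is needed at distance about $r$ above her cost. This is so at every scale $r$, and there are too few buyers to cover all the scales.

If some instance with deterministic types $s<b$ has no equilibrium that trades with probability at least $1/n$, that instance is already hard. So throughout this section we assume:
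\begin{equation}\label{eq:A}
\text{every deterministic instance $s<b$ has an equilibrium with trade probability at least $\tfrac1n$.}\tag{A}
\end{equation}

\subsection{Recovering Limit Prices}
Define the worst price that each message can produce:
\[
\alpha(x)=\inf\{\pi(x,y):q(x,y)>0\},\qquad \beta(y)=\sup\{\pi(x,y):q(x,y)>0\},
\]
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. By monotonicity both functions are nondecreasing. Whenever $q(x,y)>0$ we have $\alpha(x)\le\pi(x,y)\le\beta(y)$. Assumption \eqref{eq:A} forces the mechanism to offer limit orders near every price.

\begin{lemma}\label{lem:limit}
For all $0<c<c'<1$ there are messages $x,y$ with $c\le\alpha(x)\le\beta(y)\le c'$ and $q(x,y)\ge\frac1{2n}$.
\end{lemma}

\begin{proof}
For $p\in(0,1)$ and small $\delta>0$, let $\xi_{p,\delta}$ and $\nu_{p,\delta}$ be the ask and bid distributions given by \eqref{eq:A} for $(s,b)=(p-\delta,p+\delta)$. Each trader has utility at most $2\delta$ there. Extend $q$ to distributions by taking expectations.

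Let $p<p'$. The seller $p-\delta$ could play $\xi_{p',\delta'}$ against $\nu_{p,\delta}$, and the buyer $p'+\delta'$ could play $\nu_{p,\delta}$ against $\xi_{p',\delta'}$. Both deviations produce the same distribution of messages, so the payments cancel when we add their utilities. Hence
\begin{equation}\label{eq:cross}
q(\xi_{p',\delta'},\nu_{p,\delta})\le\frac{2(\delta+\delta')}{p'-p}.
\end{equation}

Fix $c<p_1<p_2<p<c'$, and put $\gamma=(p_1-c)/(2n)$. Write $(\xi_i,\nu_i)$ for the equilibrium at $(p_i,\delta')$, where $\delta'\le(p_1-c)/2$ tends to $0$ along a sequence. Take any $x$ with $\alpha(x)<c$, and choose $y$ with $q(x,y)>0$ and $\pi(x,y)<c$.

In the first equilibrium the seller's utility is nonnegative, so $\E[q\,(\pi-c)]\ge\gamma$. The integrand is nonpositive when $X\le x$ and $Y\le y$. It is at most $q(x,Y)$ when $X>x$, and it is always at most $1$. This gives the first inequality below. The second follows from $q(\xi_2,\nu_2)\ge1/n\ge\gamma$.
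\[
\gamma\le\nu_1(Y>y)+q(x,\nu_1),\qquad \gamma\le\xi_2(X\le x)+q(x,\nu_2).
\]
By monotonicity and \eqref{eq:cross},
\[
q(x,y)\,\xi_2(X\le x)\,\nu_1(Y>y)\le q(\xi_2,\nu_1)\to0 .
\]
So the smaller of the two probabilities tends to $0$, and $\liminf\,[q(x,\nu_1)+q(x,\nu_2)]\ge\gamma$. Integrate over $x$ with respect to $\xi_{p,\delta}$. Fatou's lemma and \eqref{eq:cross} give
\[
\gamma\,\xi_{p,\delta}(\alpha(X)<c)\le\frac{4\delta}{p-p_2}.
\]
Thus $\xi_{p,\delta}(\alpha(X)<c)\to0$ as $\delta\to0$. By reflection, $\nu_{p,\delta}(\beta(Y)>c')\to0$. Once both are below $\frac1{4n}$, the remaining message pairs contribute more than $\frac1{2n}$ to the trade probability, and one of them is as required.
\end{proof}

In particular, the values of $\alpha$ and the values of $\beta$ are dense in $[0,1]$. For a nonempty open interval $J\subseteq(0,1)$, let $Q(J)=\sup\{q(x,y):\alpha(x),\beta(y)\in J\}$. Put $q_*=\inf_JQ(J)$, which is at least $\frac1{2n}$. Monotonicity, applied with $J=(\alpha(x),\beta(y))$, gives
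\begin{equation}\label{eq:qlow}
\alpha(x)<\beta(y)\quad\Longrightarrow\quad q(x,y)\ge q_* .
\end{equation}
By using asks with $\alpha(x)\uparrow p$, a seller of cost $s$ therefore has equilibrium utility at least
\begin{equation}\label{eq:exploit}
q_*\,(p-s)\Pr[\beta(Y)\ge p]\qquad\text{for every }p\in(s,1].
\end{equation}

\subsection{Choosing the Parameters}
Set $g_n=1$. For $t=n,n-1,\dots,1$ define
\[
N_t=\Big\lceil\frac{200\,g_t}{\eta\,q_*\,g_n}\Big\rceil,\qquad L_t=4^{N_t},\qquad g_{t-1}=2^{L_t+1}g_t,
\qquad\text{and then put}\qquad \eps=\frac{\eta\,q_*}{4(n+1)L_1}.
\]
Choose an open interval $J$ with $Q(J)\le(1+\eps)q_*$. Every subinterval of $J$ has the same property. Inside $J$, strictly crossing orders trade with an almost constant probability.

\subsection{Locating a Sensitive Ask}
For $0<u\le v<1$ let
\[
P(u,v)=\sup\{\pi(x,y):q(x,y)>0,\ \alpha(x)<u,\ \beta(y)<v\}.
\]
The function $P$ is nondecreasing and left-continuous in each argument, and $P(u,v)\ge u$ by Lemma~\ref{lem:limit}. By monotonicity,
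\begin{equation}\label{eq:Plow}
q(x,y)>0,\quad\alpha(x)\ge u,\quad\beta(y)\ge v\quad\Longrightarrow\quad\pi(x,y)\ge P(u,v).
\end{equation}
We may assume that
\begin{equation}\label{eq:B}
\text{every open subinterval of $J$ contains points $u<v$ with $P(u,v)\le\tfrac{u+v}2$.}\tag{B}
\end{equation}
Indeed, suppose that $P(u,v)>(u+v)/2$ for all $u<v$ in some subinterval $J'$. By \eqref{eq:Plow}, the function $\tilde P$ of the reflected mechanism satisfies $\tilde P(1-v,1-u)\le1-P(u,v)$. So \eqref{eq:B} holds for the reflected mechanism on $1-J'$. Reflection changes neither \eqref{eq:A} nor the parameters.

The next lemma finds an ask above which the price responds at many scales, simultaneously for all bids in a small distant interval. Its proof uses the idea behind Riesz's rising sun lemma.

\begin{lemma}\label{lem:sun}
For every open interval $I\subseteq J$ and integer $N\ge1$ there are $w$, $d>0$ and $0<\delta\le d/2$ with the following properties. With $v=w+2d$ and $r_i=2^{-i}d$, we have $[w-d,v]\subset I$ and
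\[
P(w+r_i,\,v-2\delta)\ \ge\ P(w,v)+r_i/5\qquad\text{for }i=1,\dots,N.
\]
\end{lemma}

\begin{proof}
Take $u<v$ as in \eqref{eq:B} in the middle third of $I$. The function $a\mapsto P(a,v)-a/4$ is lower semicontinuous on $[u,v]$, so it has a minimizer $w$. Its value at $v$ is at least $3v/4$, and its value at $u$ is at most $u/4+v/2<3v/4$. Hence $w<v$, and we set $d=(v-w)/2$. Minimality gives $P(w+r_i,v)\ge P(w,v)+r_i/4$. Left-continuity in the second argument now provides $\delta$.
\end{proof}

\subsection{The Nested Distributions}
Choose $\ell<h$ in $J$, and an open interval $I_1\subset(\ell,h)$ at distance $\Delta>0$ from $\{\ell,h\}$. For $t=1,\dots,n$, apply Lemma~\ref{lem:sun} to $I_t$ and $N_t$ to get $w_t,d_t,\delta_t,v_t$. Let $I_{t+1}\subset I_t$ be the open interval of length $\eps\delta_t$ centered at $v_t-\delta_t$. Put
\[
\sigma_t=2^{-N_t}d_t,\qquad z_t=w_t-\sigma_t .
\]
Fix $\zeta>0$ with $\zeta<(1-\zeta)q_*\Delta$.

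\paragraph{Buyer Distribution.}
\emph{Block $t$} consists of the values $z_t+2^{-i}\sigma_t$, with probabilities $2^ig_t$, for $i=1,\dots,L_t$. Here we rescale all the $g_t$ by a common factor so that the blocks have total probability $\zeta$. This leaves the formulas for $N_t$ valid. With probability $1-\zeta$ the value is $\ell$.

\paragraph{Seller Distribution.}
The cost is $z_t$ with probability $f_t=W/(L_tg_t\sigma_t)$, where $W$ is chosen so that $\sum_tf_t=\zeta$. With probability $1-\zeta$ the cost is $h$.

\paragraph{First-Best Gains.}
Block $t$ lies in $(z_t,w_t)$. All later costs and blocks lie in $I_{t+1}$, which is contained in $(w_t+d_t,v_t)$. By downward induction on $t$, the later blocks have total probability
\begin{equation}\label{eq:mass}
\Pr[b>w_t]\le g_t .
\end{equation}
Cost $z_t$ and block $t$ contribute exactly $f_tL_tg_t\sigma_t=W$ to $\FB$. The only other positive gains are \emph{cross gains}, between a cost $z_t$ and a later block. Those of cost $z_t$ total at most $f_tg_t\cdot3d_t=3\cdot2^{-N_t}W$.

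The integers $N_t$ strictly decrease in $t$. So all cross gains together are at most $6\cdot2^{-N_n}W\le\eta W$. For $t\ge2$, we have $6\cdot2^{-N_{t-1}}\le1/L_t$. Therefore, for every $t$,
\begin{equation}\label{eq:crossgain}
\text{the cross gains of the costs $z_1,\dots,z_{t-1}$ total at most } W/L_t=f_tg_t\sigma_t .
\end{equation}
In particular $nW\le\FB\le(n+1)W$. By the choice of $\eps$,
\begin{equation}\label{eq:small}
\eps\,\FB\le\tfrac14\eta W\qquad\text{and}\qquad\eps\,\FB\le\tfrac14f_tg_t\sigma_t\quad\text{for every }t.
\end{equation}

\section{Results}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\M$ be a monotone sealed-bid mechanism as in Definition~\ref{def:mech}. For every integer $n\ge1$ and every $\eta>0$ there is a finitely supported instance with $\FB>0$, in which one trader has at most $n+1$ types, such that every equilibrium of $\M$ satisfies
\[
\GFT\le\Big(\frac1n+\eta\Big)\FB .
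\]
In particular, $\rho(\M)=\infty$.
\end{theorem}

As explained in Section~\ref{sec:method}, we may assume $\eta\le1$, \eqref{eq:A} and \eqref{eq:B}. Fix any equilibrium of the instance built there. Inside expectations, $q$ and $\pi$ are evaluated at $(X,Y)$ unless arguments are shown.

Traders may accept a loss on some trades in order to trade more often. We first show that this effect is negligible. The types $\ell$ and $h$ were added for this purpose.

\begin{lemma}\label{lem:loss}
Almost surely $\alpha(X)\ge\ell$ and $\beta(Y)\le h$. Moreover, the expected ex post loss satisfies
\[
\Lambda:=\E\big[q\,\big((\pi-b)^++(s-\pi)^+\big)\big]\le\eps\,\FB .
\]
\end{lemma}

\begin{proof}
Suppose that $\Pr[\beta(Y)>h]>0$. By \eqref{eq:exploit}, cost $h$ has positive utility. Choose bids $y_1\le y_2\le\cdots$, each a best response of some buyer type, with $\Pr[Y\le y_j]\to1$.

Let $x$ be any best response of cost $h$. It trades above $h$ with positive probability, so $q(x,y_j)>0$ and $\pi(x,y_j)>h$ for large $j$. Let $\bar q=\lim_jq(x,y_j)$, so that $q(x,Y)\le\bar q$ almost surely. We claim that $\bar q\ge q_*$. Otherwise \eqref{eq:qlow} gives $\beta(Y)\le\alpha(x)$ almost surely, and $x$ trades only at the price $\alpha(x)$. Its positive utility is then at most $\bar q\,(\alpha(x)-h)\Pr[\beta(Y)\ge\alpha(x)]$, contradicting \eqref{eq:exploit}.

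Every buyer value is at most $h-\Delta$. By bounded convergence, the utility of $y_j$ for each of the finitely many buyer types has limit at most $\zeta-(1-\zeta)q_*\Delta<0$. This contradicts the choice of the $y_j$. Hence $\beta(Y)\le h$ almost surely, and the symmetric argument gives $\alpha(X)\ge\ell$.

Since $[\ell,h]\subset J$, and trade requires $\alpha(x)\le\beta(y)$, we have
\begin{equation}\label{eq:qhigh}
\alpha(x)\ge\ell,\quad\beta(y)\le h\quad\Longrightarrow\quad q(x,y)\le(1+\eps)q_* .
\end{equation}
Now let $y$, with $\beta(y)\le h$, be a best response of a buyer with value $b$ and utility $U$. If $\beta(y)\le b$, he never has a loss. Otherwise consider bids $y'$ with $\beta(y')<b$ and $\beta(y')\uparrow b$. Such a bid never has a loss. Against each ask with $\alpha(X)<\beta(y')$, it trades with probability at least $q_*$, at a price at most $\pi(X,y)$. Passing to the limit and using \eqref{eq:qhigh},
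\[
U\ge q_*\,\E[(b-\pi(X,y))^+;\alpha(X)<b]\ge\frac{\E[q(X,y)(b-\pi(X,y))^+]}{1+\eps}.
\]
The numerator on the right equals $U$ plus his expected loss, so that loss is at most $\eps U$. The same holds for sellers. Averaging over types gives $\Lambda\le\eps\,\GFT\le\eps\,\FB$.
\end{proof}

Call block $t$ \emph{served} if trades between cost $z_t$ and block $t$ contribute at least $\eta W$ to $\GFT$.

\begin{lemma}\label{lem:one}
At most one block is served.
\end{lemma}

\begin{proof}
Suppose that blocks $t<m$ are both served. We omit the subscript $t$ from $z,w,v,d,\delta,\sigma,f,g,L,N$. By Lemma~\ref{lem:loss} and \eqref{eq:small}, we have $\Lambda\le\eta W/4$ and $\Lambda\le fg\sigma/4$.

\medskip\noindent\textbf{Step 1: Cost $z$ has a low optimal ask that earns little from values below $w$.}
Let $Q_i$ and $U_i$ be the trade probability and the utility of the value $z+2^{-i}\sigma$. Each value can imitate the next lower one, and $U_L\ge0$. Hence $U_i\ge\sum_{j>i}2^{-j}\sigma Q_j$. As in \citet{Myerson81}, this bounds the revenue:
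\begin{equation}\label{eq:myerson}
\E[q\,(\pi-z);\text{block }t]=\sum_{i=1}^L2^ig\,(2^{-i}\sigma Q_i-U_i)\le g\sigma\sum_{j=1}^L2^{1-j}Q_j .
\end{equation}
The top value of the block has probability $2g$ and equals $z+\sigma/2$. So \eqref{eq:crossgain} implies $\Pr[s<z]\le f$. Trades with costs $s\le z$ thus contribute at most $2f$ to each $Q_j$, and at most $4fg\sigma$ to the right side of \eqref{eq:myerson}. A trade of block $t$ with a cost $s>z$ has $s-b\ge\sigma$, so its ex post loss is at least $\sigma$. Since $2^{1-j}\le2^j$, these trades contribute at most $\Lambda$.

Next, $(z-\pi)^+\le(z-s)^++(s-\pi)^+$. So \eqref{eq:crossgain} gives $\E[q\,(z-\pi)^+;\text{block }t]\le fg\sigma+\Lambda$. Every other value below $w$ is below $z$, and $\E[q\,(\pi-z)^+;b<z]\le\Lambda$. Adding these bounds,
\[
\E[q\,(\pi-z)^+;b<w]\le5fg\sigma+3\Lambda\le6fg\sigma .
\]
Define $\Phi(x)=\E[q(x,Y)(\pi(x,Y)-z)^+;b<w]$. Its average over the asks of cost $z$ is then at most $6g\sigma$.

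A trade of cost $z$ with block $t$ in which $\alpha(X)\ge w$ has gain $b-z\le\sigma/2\le\pi-b$. Such trades contribute at most $\Lambda$ to $\GFT$. The other trades of cost $z$ with block $t$ contribute at most $W\Pr[\alpha(X)<w\mid s=z]$. Since the block is served, this probability is at least $\eta/2$. So cost $z$ has a best response $x$ with
\begin{equation}\label{eq:step1}
\ell\le\alpha(x)<w\qquad\text{and}\qquad\Phi(x)\le12g\sigma/\eta .
\end{equation}

\medskip\noindent\textbf{Step 2: Enough bids lie in the sensitive interval.}
The cost $z_m$ is within $\delta/2$ of $v-\delta$, and $\sigma_m\le\eps\delta$. Each trade of $z_m$ with block $m$ gains at most $\sigma_m/2$. If $\beta(Y)\le v-2\delta$, the seller loses at least $\delta/2$ on it, so these trades contribute at most $\Lambda$. Since block $m$ is served,
\[
\Pr[\text{block }m,\ \beta(Y)>v-2\delta]\ge\frac{\eta W/2}{f_m\sigma_m/2}=\eta L_mg_m .
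\]
The utility of cost $z_m$ is at most $\FB/f_m\le(n+1)L_mg_m\,\eps\delta$. Applying \eqref{eq:exploit} with $p=v$ gives
\[
\Pr[\beta(Y)\ge v]\le2(n+1)\eps L_mg_m/q_*\le\eta L_mg_m/2 .
\]
As $\eta L_m\ge2$ and $g_m\ge g_n$, we conclude that
\begin{equation}\label{eq:step2}
\Pr[b>w,\ v-2\delta<\beta(Y)<v]\ge g_n .
\end{equation}

\medskip\noindent\textbf{Step 3: One of $N$ deviations is profitable.}
For $i=1,\dots,N$ let $r_i=2^{-i}d$, so that $r_N=\sigma$. Choose an ask $x_i$ with $w+r_i<\alpha(x_i)<w+2r_i$. Then $x_i>x$ and $\alpha(x_i)<v-2\delta$. Write $\varphi=q\cdot(\pi-z)$ for the payoff of cost $z$, and note that $\varphi(x_i,\cdot)\ge0$. Consider a bid $y$ with $\beta(y)\le h$.
\begin{itemize}
\item If $\beta(y)\le\alpha(x_i)$, then $\varphi(x,y)\le(\beta(y)-z)^+<3r_i$.
\item If $\beta(y)>\alpha(x_i)$, then \eqref{eq:qlow} and \eqref{eq:qhigh} give
\[
\varphi(x,y)\le(1+\eps)\varphi(x_i,y)-q_*\big(\pi(x_i,y)-\pi(x,y)\big).
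\]
The price difference is nonnegative. When $v-2\delta<\beta(y)<v$, it is at least $r_i/5$ by Lemma~\ref{lem:sun}, because $\pi(x_i,y)\ge P(w+r_i,v-2\delta)$ and $\pi(x,y)\le P(w,v)$.
\end{itemize}
Let $U=\E[\varphi(x,Y)]$ be the utility of cost $z$, and put $Z=\beta(Y)-z$. Use \eqref{eq:step1} for the values below $w$. Use the two cases and \eqref{eq:step2} for the values above $w$. This yields
\[
U\le\frac{12g\sigma}{\eta}+\E[Z;\ b>w,\ 0<Z<3r_i]+(1+\eps)\,\E[\varphi(x_i,Y)]-\frac{q_*g_nr_i}5 .
\]
In equilibrium $\E[\varphi(x_i,Y)]\le U$. Also $\eps U\le\eps\,\FB/f\le g\sigma$ by \eqref{eq:small}. Therefore
\[
\frac{q_*g_n}5\le\frac{13g}{\eta}\cdot\frac{\sigma}{r_i}+\E\Big[\frac Z{r_i};\ b>w,\ 0<Z<3r_i\Big].
\]
Now sum over $i$. We have $\sum_i\sigma/r_i\le2$. For each fixed $Z>0$, the terms $Z/r_i$ that are below $3$ form a geometric sequence with sum at most $6$. With \eqref{eq:mass} we obtain
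\[
\frac{Nq_*g_n}5\le\frac{26g}\eta+6g\le\frac{32g}\eta .
\]
So $N\le160g/(\eta q_*g_n)$, contradicting the definition of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The seller has $n+1$ types. By Lemma~\ref{lem:one}, trades within one submarket contribute at most $W$, and trades within each other submarket at most $\eta W$. Cross gains contribute at most $\eta W$, and no other trade has positive gain. Hence $\GFT\le(1+n\eta)W$, while $\FB\ge nW$.
\end{proof}

\subsection{Sharpness and the Role of the Assumptions}
The dependence on $n$ is optimal up to one type. In any double auction, each posted price $p$ is an equilibrium: the traders willing to trade at $p$ submit $p$, and the rest opt out. Setting $p$ equal to one trader's type recovers at least that type's share of $\FB$. So if a trader has $n+1$ types, some equilibrium obtains $\FB/(n+1)$.

By \eqref{eq:ro}, each of the following relaxations brings the ratio down to at most $e$.
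\begin{itemize}
\item \textbf{A public coin.} The double auctions with prices $x$ and $y$ have equilibria with gains $\SO$ and $\BO$. RO chooses between them before the messages are sent.
\item \textbf{Knowledge of the distributions.} The designer can choose the better of these two auctions.
\item \textbf{Non-monotone rules.} Let each message encode a price and a bit naming one of the two auctions, with no trade if the bits differ. Both equilibria survive.
\end{itemize}

\subsection{Regular Distributions}
Write $F(p)=\Pr[s\le p]$ and $G(p)=\Pr[b\ge p]$. Call an instance \emph{regular} if $1/F$ is convex on $\{F>0\}$ and $1/G$ is convex on $\{G>0\}$. For smooth positive densities, this is the usual condition that the virtual cost and the virtual value be nondecreasing. Regularity does not by itself rescue one-sided offers. With a continuous truncated equal-revenue buyer and a seller of known small positive cost, $\SO/\FB$ can be arbitrarily small. It does rescue double auctions in which neither side controls the price.

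\begin{theorem}\label{thm:regular}
Let $0<\kappa\le1/2$. Consider a double auction whose price is nondecreasing and $(1-\kappa)$-Lipschitz in each message separately. On every regular instance it has a pure equilibrium with
\[
\GFT\ge\frac{\FB}{50\,\big(10+\lceil\log_2(1/\kappa)\rceil\big)} .
\]
\end{theorem}

The theorem applies to the $k$-double auction for $0<k<1$, with $\kappa=\min\{k,1-k\}$. For $k=1/2$ the denominator is $550$. The proof is in Appendix~\ref{app:regular}.

\section{Conclusion}
We have shown that no prior-free monotone sealed-bid mechanism guarantees a constant fraction of the first-best GFT, even at its best equilibrium. Among such mechanisms, the coin of the Random Offerer can be neither removed nor hidden. On regular instances, splitting the difference is enough for a constant fraction at the best equilibrium.

Methodologically, our hard instances are adapted to the mechanism one scale at a time, and their support grows as a tower in $n$. Instances of this kind lie far outside any grid that a numerical search could explore. Two questions remain. Does the impossibility persist if the trade probability is monotone but the price is arbitrary? And what is the exact guarantee of the split-the-difference auction on regular instances?

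\appendix
\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

The notation below is independent of Section~\ref{sec:method}. We select well-separated price intervals, place one price in each, and show that these prices support an equilibrium.

Assume $\FB>0$, since otherwise both traders may opt out. Put $D=10+\lceil\log_2(1/\kappa)\rceil$ and $\theta=\kappa/32$, so that $32\cdot2^{-D}\le\theta\le1/64$. We have $\FB=\int FG\,dp$. By regularity, $F$ and $G$ are continuous on the interior of $\{FG>0\}$. Fix a compact interval in this interior that carries at least $0.99\,\FB$.

\paragraph{Selecting Intervals.}
Cut the compact interval from left to right into closed intervals $K_1,K_2,\dots$. An interval that starts at $c$ ends at the first $p$ with both $F(p)\ge4F(c)$ and $G(p)\le G(c)/4$, or at the right endpoint if there is no such $p$. There are finitely many intervals. On each, at least one of $F$ and $G$ varies by a factor of at most $4$. For $t\le u$ and points $p\le p'$ with $p\in K_t$ and $p'\in K_u$,
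\begin{equation}\label{eq:growth}
F(p)\le4^{1-(u-t)}F(p'),\qquad G(p')\le4^{1-(u-t)}G(p).
\end{equation}
We use only these two properties of the partition. They are preserved by reflection, as are the hypotheses of the theorem.

Let $W_t=\int_{K_t}FG$. Call $t$ \emph{dominant} if $W_u\le2^{|u-t|}W_t$ for all $u$. For each $u$, an index $t$ that maximizes $2^{-|u-t|}W_t$ satisfies $W_u\le2^{-|u-t|}W_t$, and it is dominant by the triangle inequality. So the dominant intervals carry at least a third of $\sum_tW_t$. Reflecting if necessary, at least half of their weight lies on intervals where $F$ varies by a factor of at most $4$. Among these, select the heaviest residue class of indices modulo $D$. The selected intervals carry at least $0.99\,\FB/(6D)$.

For selected $t<u$ and all $p\in K_t$, $p'\in K_u$, we claim that
\begin{equation}\label{eq:sep}
F(p)\le\theta F(p'),\qquad G(p')\le\theta G(p),\qquad F(p)G(p')(p'-p)\le\theta\min\{W_t,W_u\}.
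\end{equation}
The first two bounds follow from \eqref{eq:growth}. For the third, \eqref{eq:growth} gives $F(p)G(p')\le4^{2-(u-t)}F(r)G(r)$ for every $r\in[p,p']$. Integrate over $r$, and use $\sum_{j=t}^uW_j\le2^{u-t+1}\min\{W_t,W_u\}$, which holds by dominance.

\paragraph{Choosing Prices.}
Renumber the selected intervals as $K_1,\dots,K_m$, with left endpoints $c_t$. Let $e_t=c_t+\lambda_t$ split $\int_{K_t}G$ into two equal parts, each of size $V_t$. Then
\begin{equation}\label{eq:W}
W_t\le8F(c_t)V_t\le8F(c_t)G(c_t)\lambda_t .
\end{equation}
Set $p_t=c_t+(1-\kappa/2)\lambda_t$. For $t>1$, split $p_t-p_{t-1}$ at $c_t$ and apply \eqref{eq:sep} and \eqref{eq:W}:
\begin{equation}\label{eq:down}
F(p_{t-1})(p_t-p_{t-1})\le\frac{\theta W_t}{G(c_t)}+\theta F(c_t)\lambda_t\le9\theta F(c_t)\lambda_t .
\end{equation}
For $t<m$ we claim that
\begin{equation}\label{eq:up}
G(p_{t+1})(p_{t+1}-p_t)\le\frac{\lambda_tG(e_t)}{1-\kappa/4}.
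\end{equation}
If $G(e_t)>\frac\kappa4G(c_t)$, then by \eqref{eq:sep} and \eqref{eq:W} the left side is at most $8\theta G(c_t)\lambda_t\le\lambda_tG(e_t)$. Otherwise, convexity of $1/G$ gives
\[
\frac1{G(e_t)}\le\frac1{G(c_t)}+\frac{\lambda_t}{(p_{t+1}-c_t)G(p_{t+1})}\le\frac{\kappa/4}{G(e_t)}+\frac{\lambda_t}{(p_{t+1}-p_t)G(p_{t+1})},
\]
which rearranges to \eqref{eq:up}.

\paragraph{Finding the Equilibrium.}
Consider thresholds $s_t\in[c_t,p_t]$ and $b_t\in[p_t,e_t]$, with $s_0=-\infty$ and $b_{m+1}=+\infty$. A seller with cost in $(s_{t-1},s_t]$ asks $p_t$. A buyer with value in $[b_t,b_{t+1})$ bids $p_t$. All other types opt out. By \eqref{eq:sep}, the probabilities of asking and of bidding $p_t$ satisfy
\[
a_t=F(s_t)-F(s_{t-1})\ge(1-\theta)F(c_t),\qquad\mu_t=G(b_t)-G(b_{t+1})\ge(1-\theta)G(e_t).
\]
Define new thresholds by
\begin{align*}
b_t'&=p_t+\frac1{a_t}\sum_{j<t}a_j\big[\pi(p_j,p_t)-\pi(p_j,p_{t-1})\big],\\
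s_t'&=p_t-\frac1{\mu_t}\sum_{j>t}\mu_j\big[\pi(p_{t+1},p_j)-\pi(p_t,p_j)\big].
\end{align*}
Monotonicity, the Lipschitz bound, \eqref{eq:down} and \eqref{eq:up} give
\[
0\le b_t'-p_t\le\frac{9\theta\lambda_t}{1-\theta}\le\frac\kappa2\lambda_t,\qquad
0\le p_t-s_t'\le\frac{(1-\kappa)\lambda_t}{(1-\theta)(1-\kappa/4)}\le\Big(1-\frac\kappa2\Big)\lambda_t .
\]
So this continuous map sends the box of thresholds into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, a buyer of value $b$ gains $a_t(b-b_t)$ by moving his bid from $p_{t-1}$ to $p_t$. A seller of cost $s$ gains $\mu_t(s_t-s)$ by moving her ask from $p_{t+1}$ to $p_t$. Here $p_0$ and $p_{m+1}$ stand for opting out. Both threshold sequences increase, so the prescribed messages are optimal among $p_1,\dots,p_m$ and opting out. Any other bid can be rounded down to one of these choices, and any other ask can be rounded up, with the same trades and weakly better prices. The strategies therefore form an equilibrium.

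\paragraph{Its Gains from Trade.}
Every trade has $b\ge s$. Costs in $(s_{t-1},c_t]$ have probability at least $(1-\theta)F(c_t)$, and they trade with every value $b\ge e_t$. Also $\E[b-c_t;b\ge e_t]\ge\int_{e_t}^1G\ge V_t$. By \eqref{eq:W},
\[
\GFT\ge\sum_{t=1}^m(1-\theta)F(c_t)V_t\ge\frac{63}{64}\cdot\frac18\cdot\frac{0.99\,\FB}{6D}\ge\frac{\FB}{50D}.
\]
This proves Theorem~\ref{thm:regular}.\qed

\end{document}
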